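# SHIFTING THE COUNTS: AN ELEMENTARY PROOF OF WHEN SELECTION BIAS IS CORRECTABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Models trained on overlapping sources, some of which select their labels, may or may not reveal the positive-label rate of the population. Anonymous (2026) showed that a margin computed from the source records decides the matter: the minimax squared error has the parametric order when the margin is positive and constant order when it is zero. Their proof of the second statement rests on a uniform multivariate local limit theorem on a lattice. We prove the whole theorem without a limit theorem. A zero margin supplies an integer vector that can be added to the source counts without changing any model. After adding a multiple of it, we can compare two settings one independent source at a time. Each comparison takes one application of the Cauchy–Schwarz inequality. The argument holds at every sample size with explicit constants, and it also gives the cost of replacing a missing model by unbiased labels.

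## 1 INTRODUCTION

When two parameter settings give every model the same expected output, one expects them to be hard to tell apart. Equal means do not prove this. Models that share sources have dependent, integer-valued training counts, and a learner may use any feature of their joint law.

The main theorem of *Models as Evidence* (Anonymous, 2026, Theorem 1) overcomes this difficulty by approximating that law. Its proof chooses a basis of the observation lattice, verifies aperiodicity, and estimates a Fourier integral over three regions. It then sums the pointwise approximation with tail bounds and passes through Riemann sums to a distance between Gaussians. We ask: *can the two laws be compared without approximating either one?*

Consider three sources with $m$ labels each, and two models trained on sources $\{1,2\}$ and $\{1,3\}$. In one setting the population rate is $1/2$ and source 1 is biased, with rate $1/2+2h$. In the other, no source is biased and the population rate is $1/2+h$. The vectors of source counts differ by about $mh(-1,1,1)$, so they are easy to distinguish for large $m$. Neither model, however, changes when we add an integer multiple of $(-1,1,1)$ to the source counts. We may therefore translate the first vector until the two centers nearly agree. What remains is to compare three pairs of binomials, each with almost the same center and spread.

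Every collection with zero margin admits such a translation. This note contributes the following.

- **A reduction to one source.** An integer shift replaces the dependent model counts by independent source counts (Proposition 1). The rank and lattice of the source records play no role.
- **One inequality for all the lower bounds.** A second-moment bound for shifted binomials (Lemma 1) gives the constant lower bound and both sample-size lower bounds.
- **The price of unbiased labels.** Because the comparison is uniform in $m$, Theorem 4 of Anonymous (2026) follows in a few more lines.

## 2 PROBLEM SETUP

We use the model of Anonymous (2026) unchanged. The population rate is $\theta\in I=[1/4,3/4]$. Source $a\in[A]$ has retained rate $q_a$, where

$$\operatorname{logit}q_a=\operatorname{logit}\theta+b_a,\qquad \|b\|_0\le s,\qquad \|b\|_\infty\le B. \tag{1}$$

Here $s\ge1$ and $B>0$ are fixed and known, and $\|b\|_0$ is the number of nonzero entries. We call such a pair $(\theta,b)$ an *admissible setting*.

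The known source records are a matrix $C\in\{0,1\}^{L\times A}$, with one row per model and row sums $J_i\ge1$. Put $W_{ia}=C_{ia}/J_i$, so that $W\mathbf 1=\mathbf 1$. The source counts, model counts, and fitted probabilities are

$$K_a\overset{\rm ind}{\sim}\operatorname{Bin}(m,q_a),\qquad S=CK,\qquad P_i=\frac{S_i+1}{J_im+2}. \tag{2}$$

With *complete observations*, written $n=\infty$, the learner sees $P$, or equivalently $S$. For finite $n$, it sees students trained on $n$ synthetic labels each. Their positive counts $Z_i\sim\operatorname{Bin}(n,P_i)$ are independent given $S$. A student's parameter $w$ solves $(1+e^{-w})^{-1}+\lambda w=Z_i/n$ for a known $\lambda>0$, so seeing it is equivalent to seeing $Z_i$.

The minimax risk and the separation margin are

$$\mathcal R_C(m,n)=\inf_{\widehat\theta}\sup_{\theta,b}\mathbb E(\widehat\theta-\theta)^2,\qquad \kappa_s(W)=\min_{\|v\|_0\le2s}\|\mathbf 1-Wv\|_2. \tag{3}$$

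We set $\infty^{-1}=0$. Constants implied by $\asymp$ depend only on $C$, $s$, and $B$. We write $\operatorname{TV}(X,X')=\sup_E|\Pr(X\in E)-\Pr(X'\in E)|$, and use the same notation for laws.

## 3 THE CONDITION FOR CONSISTENT RECOVERY

### 3.1 The recovery theorem

**Theorem 1** (Recovery with multiple biased sources; Anonymous, 2026)**.** *For all $m\ge1$ and $n\in\{1,2,\dots,\infty\}$,*

$$\mathcal R_C(m,n)\asymp\begin{cases}m^{-1}+n^{-1},&\kappa_s(W)>0,\\ 1,&\kappa_s(W)=0.\end{cases} \tag{4}$$

*In particular, the risk vanishes as $m,n\to\infty$ exactly when $\kappa_s(W)>0$.*

The original statement has a threshold $m\ge m_0$ in the second case, which our proof does not need. Sparse least squares gives the upper bound, as in the original proof. The work lies in the lower bounds.

### 3.2 Comparing settings one source at a time

The only distributional estimate we need concerns two binomials. It says that an integer shift can compensate for a small change in the success probability, whatever the number of trials.

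**Lemma 1** (Shifted binomials)**.** *Let $m\ge0$ and $z$ be integers, and let $p,p'\in I$. With $N=m+1$ and $\delta=p'-p$,*

$$\operatorname{TV}\big(\operatorname{Bin}(m,p)+z,\ \operatorname{Bin}(m,p')\big)^2\le2|\delta|+\frac{2(N\delta-z)^2}{N}. \tag{5}$$

To see why, note that raising $p$ by $\delta>0$ adds about $m\delta$ successes, with fluctuations of order $\sqrt{m\delta}$. The shift accounts for their mean. The fluctuations are small against the spread $\sqrt m$ that the count already has. Appendix A.1 gives the proof.

**Proposition 1** (Shifts that no model sees)**.** *Let $u\in\mathbb Z^A$ satisfy $Cu=0$. Let $K,K'$ be source counts with rate vectors $q,q'\in I^A$, where $q'=q+tu$ and $t\ge0$. For every $m\ge1$,*

$$\operatorname{TV}(CK,CK')\le2\|u\|_1\sqrt t. \tag{6}$$

The proof replaces $K$ by $K+\lfloor(m+1)t\rfloor u$, which leaves $CK$ unchanged, and applies Lemma 1 to each coordinate (Appendix A.2).

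When the margin is zero, some $v$ with at most $2s$ nonzero entries satisfies $Wv=\mathbf 1$. It can be taken rational, so a multiple of $\mathbf 1-v$ is an integer vector in the kernel of $C$. Dividing the support of $v$ between two settings makes their population rates differ by $h$ and their source rates by $h(\mathbf 1-v)$. Proposition 1 puts their observation laws within $O(\sqrt h)$ of each other for all $m$. A small fixed $h$ then gives constant risk (Appendix B.1).

## 4 UNBIASED LABELS

Suppose the learner also receives $k$ independent $\operatorname{Ber}(\theta)$ labels, independent of the models. Denote the minimax risk by $\mathcal R_C(m,n;k)$.

**Corollary 1** (Risk with unbiased labels)**.** *For all $m\ge1$, $n\in\{1,2,\dots,\infty\}$, and $k\ge0$,*

$$\mathcal R_C(m,n;k)\asymp\begin{cases}(\min\{m,n\}+k)^{-1},&\kappa_s(W)>0,\\ (1+k)^{-1},&\kappa_s(W)=0.\end{cases} \tag{7}$$

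The case $n=\infty$ is Theorem 4 of Anonymous (2026). There the lower bound requires the lattice approximation to be uniform as the two settings approach each other. Here we substitute $h\asymp(1+k)^{-1/2}$ into a bound that already holds for all small $h$ (Appendix C).

## 5 RELATED WORK

The closest work is Anonymous (2026), which contains the only earlier proof of Theorem 1 that we know. We keep three of its elementary ingredients: the least-squares estimator, the pair of equal-mean settings, and the representation of synthetic labels by sampled positions (its Appendices B.3, D.7, and G.1). The first two adapt sparse-error separation (Fawzi et al., 2014). Both proofs use Le Cam's two-point method (Tsybakov, 2009). We replace its Lemma B.2, which adapts the lattice local limit theory of Lawler & Limic (2010), and we no longer need its Kullback–Leibler and Pinsker bounds.

Comparison of translated integer laws is a developed subject. Barbour & Lindvall (2006, Lemma 2.1) compare two translated Poisson laws by Stein's method, and Röllin (2008) treats centered binomials. Röllin & Ross (2015) bound total variation through Wasserstein distance and smoothness under shifts. The proof of their Lemma 4.1 controls a unit shift of a Poisson law by size-biasing and Cauchy–Schwarz. Kontorovich (2026) uses unit-shift bounds to compare Poisson binomial laws. Lemma 1 applies the same size-biasing device to the usual monotone coupling of two binomials. We claim no novelty for these techniques and chose this form of the bound for its short proof.

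Integer kernel vectors are the standard moves between count vectors with the same observed sums, both in contingency tables (Diaconis & Sturmfels, 1998) and in network tomography (Hazelton, 2015). There they serve to sample the unobserved counts. Our contribution is to use one move, of length proportional to $m$, to reduce the recovery lower bound to a scalar comparison.

## 6 DISCUSSION AND CONCLUSION

A zero margin prevents recovery because it lets the source counts move a long way while every model stays fixed. Some use of integrality is unavoidable. Suppose $A\ge2s+1$ and a single model reports $\sum_aw_aK_a/m$ exactly, with positive weights that sum to one and are linearly independent over $\mathbb Q$. Its margin is zero. Yet its output determines $K$, and the median of the $K_a/m$ is consistent. Our proof uses the rationality of $W$ once, to clear denominators.

The local limit theorem gives information that our argument does not. It identifies the limiting distance for any two interior settings with equal means. Proposition 1 is informative only for nearby settings, and we do not claim that its order $\sqrt t$ is sharp. Nearby settings are enough to determine the minimax rates.

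## AI USE STATEMENT

This note, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## GUIDE TO THE APPENDIX

Appendix A proves Lemma 1 and Proposition 1, Appendix B proves Theorem 1, and Appendix C proves Corollary 1. No result from the works above is assumed. We use two basic properties of total variation: applying the same randomized map to two variables cannot increase it, and it is subadditive over independent coordinates.

## A PROOFS OF THE SHIFT BOUNDS

### A.1 Proof of Lemma 1

Exchanging $p$ with $p'$ and $z$ with $-z$ changes neither side of (5), so assume $\delta\ge0$. Put $r=1-p'$. Run independent trials with three outcomes of probabilities $p,\delta,r$, and let $X,D,Y$ count these outcomes. Write $\mathbb E_j$ and $\Pr_j$ when there are $j$ trials. With $m$ trials, $X\sim\operatorname{Bin}(m,p)$ and $X+D\sim\operatorname{Bin}(m,p')$.

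With $N=m+1$ trials, write $X$ and $Y$ as sums of indicators and condition on the trial in each term. For every function $g$, this gives

$$\mathbb E_N[Xg(X,D)]=Np\,\mathbb E_m\,g(X+1,D),\qquad \mathbb E_N[Yg(X,D)]=Nr\,\mathbb E_m\,g(X,D). \tag{A.1}$$

Given $E\subseteq\mathbb Z$, choose $F:\mathbb Z\to\mathbb R$ with $F(x+1)-F(x)=\mathbf 1\{x\in E\}-\frac12$, and take $g(x,\ell)=F(x+\ell)-F(x+z)$. Then $|g(x,\ell)|\le|\ell-z|/2$, and

$$\begin{aligned}{\Pr}_m(X+D\in E)-{\Pr}_m(X+z\in E)&=\mathbb E_m[g(X+1,D)-g(X,D)]\\&=\frac1N\,\mathbb E_N\Big[g(X,D)\Big(\frac Xp-\frac Yr\Big)\Big].\end{aligned} \tag{A.2}$$

The factor $X/p-Y/r$ is a sum of $N$ independent centered terms, each of variance $1/p+1/r\le8$. By Cauchy–Schwarz, the square of (A.2) is at most

$$\frac1{N^2}\cdot\frac{\mathbb E_N(D-z)^2}{4}\cdot8N\le\frac2N\big[N\delta+(N\delta-z)^2\big],$$

since $D\sim\operatorname{Bin}(N,\delta)$. Take the supremum over $E$. □

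### A.2 Proof of Proposition 1

Let $N=m+1$ and $j=\lfloor Nt\rfloor$. We have $(Nt-j)^2\le Nt-j\le Nt$, and $|u_a|\le u_a^2$ because $u_a$ is an integer. Lemma 1 with $\delta=tu_a$ and $z=ju_a$ gives

$$\operatorname{TV}(K_a+ju_a,K'_a)^2\le2t|u_a|+\frac{2u_a^2(Nt-j)^2}{N}\le4tu_a^2.$$

Since $C(K+ju)=CK$ and the sources are independent,

$$\operatorname{TV}(CK,CK')\le\operatorname{TV}(K+ju,K')\le\sum_a\operatorname{TV}(K_a+ju_a,K_a')\le2\|u\|_1\sqrt t.\qquad\square$$

The comparison takes place on $\mathbb Z^A$, so the shifted counts need not lie between $0$ and $m$.

## B PROOF OF THE RECOVERY THEOREM

Suppose two admissible settings have population rates $\theta$ and $\theta'=\theta+h$, and observation laws $Q,Q'$. Every estimate satisfies $(\widehat\theta-\theta)^2+(\widehat\theta-\theta')^2\ge h^2/2$. The two risks therefore sum to at least

$$\frac{h^2}2\sum_x\min\{Q(x),Q'(x)\}=\frac{h^2}2\,[1-\operatorname{TV}(Q,Q')].$$

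This yields the two-point bound

$$\operatorname{TV}(Q,Q')\le\tfrac12\quad\Longrightarrow\quad\text{minimax risk}\ge h^2/8. \tag{B.1}$$

### B.1 Constant risk when the margin is zero

Let $\kappa_s(W)=0$. The system $Wv=\mathbf 1$ has a solution supported on some set of at most $2s$ sources. Its coefficients are rational, so it has a rational solution $v$ supported on that set. Choose an integer $d\ge1$ with $dv\in\mathbb Z^A$. Then $u=d(\mathbf 1-v)$ is an integer vector with $Wu=0$, and hence $Cu=0$. Put

$$\Gamma=\sqrt d\,(A+\|v\|_1)\ge1,\qquad h_0=\frac{\min\{1,B\}}{64\,\Gamma^2}.$$

Split $v=v^{(0)}+v^{(1)}$ into vectors with disjoint supports of size at most $s$. For $0<h\le h_0$, define

$$\theta=\tfrac12,\quad q=\theta\mathbf 1+hv^{(0)},\qquad\qquad\theta'=\tfrac12+h,\quad q'=\theta'\mathbf 1-hv^{(1)}. \tag{B.2}$$

All these rates lie within $\Gamma h\le1/64$ of $1/2$, and so in $I$. In each setting at most $s$ source rates differ from the population rate, each by at most $\Gamma h$. The logit is $16/3$-Lipschitz on $I$, so the log-odds shifts have magnitude at most $16\Gamma h/3\le B$. Both settings are therefore admissible.

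Now $q'-q=(h/d)u$ and $\|u\|_1\le\sqrt d\,\Gamma$. Proposition 1 gives, for every $m$,

$$\operatorname{TV}(S,S')\le2\Gamma\sqrt h\le\tfrac14. \tag{B.3}$$

Students are obtained from the model counts by the same randomized map in both settings, so (B.3) holds for them too. Apply (B.1) with $h=h_0$, and use the constant estimate $1/2$ for the upper bound:

$$h_0^2/8\le\mathcal R_C(m,n)\le1/16.$$

### B.2 Lower bounds from the sample sizes

For an integer $M\ge0$, Lemma 1 with $z=0$ gives

$$\operatorname{TV}\big(\operatorname{Bin}(M,\tfrac12),\operatorname{Bin}(M,\tfrac12+h)\big)\le\sqrt{2h+2(M+1)h^2}\le\tfrac14\quad\text{if }0\le h\le\frac1{64\sqrt{M+1}}. \tag{B.4}$$

The same bound holds for the sequences of $M$ labels, since each is obtained from its sum by a uniformly random ordering.

Take $b=0$. We claim that the observations can be generated from $M=\min\{Am,Ln\}$ independent $\operatorname{Ber}(\theta)$ labels and randomness that does not depend on $\theta$. The $Am$ source labels clearly suffice. For finite $n$, a synthetic label of model $i$ is a uniform pick from its $J_im$ training labels and two fixed labels, $0$ and $1$. Draw the positions of all $Ln$ picks first. They involve at most $Ln$ distinct source labels, and only those need to be generated. This proves the claim.

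Combining (B.1) and (B.4), with $h=1/(64\sqrt{M+1})$, gives

$$\mathcal R_C(m,n)\ge\frac{2^{-15}}{\min\{Am,Ln\}+1}\asymp m^{-1}+n^{-1}. \tag{B.5}$$

### B.3 An estimator when the margin is positive

Let $\kappa_s(W)>0$. Set $V_i=S_i/(J_im)$ if $n=\infty$, and $V_i=[(J_im+2)Z_i/n-1]/(J_im)$ otherwise. In both cases $\mathbb E[V_i\mid S]=S_i/(J_im)$. Write $e=q-\theta\mathbf 1$, so that $\|e\|_0\le s$. Since $(J_im+2)/(J_im)\le3$, conditioning on $S$ gives

$$\mu:=\mathbb EV=\theta\mathbf 1+We,\qquad\operatorname{Var}V_i\le\frac1{4m}+\frac9{4n}.$$

Choose $\widehat\theta\in\mathbb R$ and $\widehat e$ with $\|\widehat e\|_0\le s$ so that $\widehat\mu=\widehat\theta\mathbf 1+W\widehat e$ is nearest to $V$. A nearest point exists because the candidates form a finite union of subspaces. The vector $\widehat e-e$ has at most $2s$ nonzero entries, and $\mu$ is itself a candidate. Hence

$$\kappa_s(W)\,|\widehat\theta-\theta|\le\|(\widehat\theta-\theta)\mathbf 1+W(\widehat e-e)\|_2=\|\widehat\mu-\mu\|_2\le2\|V-\mu\|_2.$$

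Squaring and taking expectations gives

$$\mathcal R_C(m,n)\le\frac{L}{\kappa_s(W)^2}\Big(\frac1m+\frac9n\Big). \tag{B.6}$$

Together with (B.5) and Appendix B.1, this proves Theorem 1. □

## C PROOF FOR UNBIASED LABELS

For $k\ge1$, the mean of the unbiased labels has risk at most $1/(4k)$. If $\kappa_s(W)>0$, use this mean when $k\ge\min\{m,n\}$ and the estimator of Appendix B.3 otherwise. If $\kappa_s(W)=0$, use it when $k\ge1$ and the constant $1/2$ otherwise. This proves both upper bounds in (7).

The first lower bound is the argument of Appendix B.2 with $M=\min\{Am,Ln\}+k$. For the second, take the settings (B.2) with $h=h_0/\sqrt{k+1}$. The model observations are within total variation $1/4$ by (B.3). The unbiased labels are within $1/4$ by (B.4), since $h_0\le1/64$. By independence the joint distance is at most $1/2$, and (B.1) gives

$$\mathcal R_C(m,n;k)\ge\frac{h_0^2}{8(k+1)}.\qquad\square$$
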